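# Approximation Algorithms and Nearly Matching Lower Bounds for Multiplicative Programming over a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a product of powers of affine functions over a box. The number of factors is part of the input, the absolute values of the exponents sum to one, and each factor is positive and varies by a ratio of at most $z$ on the box. The linear relaxation of Zhou, Li, Gao, and Hou guarantees an approximation ratio of about $z/(e\ln z)$. We show how far this can be improved in polynomial time. For exponents of either sign, one convex program gives a ratio arbitrarily close to $(1+z)/(2\sqrt z)$. For every large fixed $z$, the ratio $\sqrt z/(\ln z)^C$ is NP-hard to achieve, where $C$ is an absolute constant. For positive exponents and large $z$, a randomized algorithm achieves $\sqrt z\,e^{-0.449\sqrt{\ln z}}$, and under the Unique Games Conjecture it is NP-hard to replace $0.449$ by $0.501$. The first algorithm also allows constraints $x_i\le x_k$, $x_i+x_k\le1$, and $x_i+x_k\ge1$. With such constraints, any smaller ratio for any fixed $z>1$ would approximate vertex cover within a factor below two.

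## 1. Introduction

The subject of this paper is the multiplicative programming problem

$$
(\mathrm{MP})\qquad \min_{x\in X}\ \phi(x)=\prod_{j=1}^p t_j(x)^{\gamma_j},\qquad t_j(x)=c_j^Tx+d_j,
$$

where the data are rational and $p$ is part of the input. The set $X$ is the box $[0,1]^n$ or, more generally, a *pairwise polytope*: a subset of the box defined by constraints of the forms $x_i\le x_k$, $x_i+x_k\le1$, and $x_i+x_k\ge1$.

Each $t_j$ has minimum $l_j>0$ and maximum $u_j$ on the whole box. We put $z_j=u_j/l_j$, take a rational $z>1$ with all $z_j\le z$, and write $L=\ln z$. An algorithm has *ratio* $\alpha$ if it returns $x\in X$ with $\phi(x)\le\alpha\min_X\phi$. We normalize $\mu=\sum_j|\gamma_j|$ to one. For other values of $\mu$, every ratio is raised to the power $\mu$.

Over general polytopes, minimizing a product of two affine factors is already NP-hard [2]. The usual method is branch and bound in the space of the factors [1, 3, 4], and approximation schemes exist for a fixed number of factors with positive exponents [5]. Neither approach gives a running time polynomial in $p$. The logarithmic iteration estimate in [1, Theorem 4] is not an exception, because its proof counts bisections along one nested sequence of rectangles rather than the nodes of the tree.

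We know two earlier polynomial-time guarantees for unrestricted $p$. Zhou et al. [1, Theorem 1] enclose each logarithm between a secant and a parallel tangent and compute the largest error. Their linear relaxation therefore has ratio

$$
S(z)=\frac{(z-1)z^{1/(z-1)}}{e\ln z}\sim\frac{z}{e\ln z},
$$

which is Specht's ratio [6]. For positive exponents over a box, the factor-two algorithms for submodular vertex cover [7, 8] apply to $\sum_j\gamma_j\ln(t_j/l_j)\in[0,L]$ and give ratio $\sqrt z$. On the hardness side, Raghavendra [9] relates approximation thresholds to semidefinite gaps for constraints of bounded arity, but does not evaluate those gaps.

We improve both guarantees and prove that little room remains. Let

$$
K(z)=\frac{1+z}{2\sqrt z},
$$

the square root of the Kantorovich constant. At $z=10^4$, for instance, $S(z)\approx400$ and $K(z)\approx50$. Our results are as follows.

1. For real exponents and pairwise polytopes, ratio $e^\varepsilon K(z)$ is achievable for every $\varepsilon>0$ (Theorem 2). A ratio below $K(z)$ would break the factor two for vertex cover (Theorem 4). Doing so is NP-hard under the Unique Games Conjecture [16], and NP-hard without it according to the preprint [17].
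2. For real exponents over a box and large fixed $z$, ratio $\sqrt z/L^C$ is NP-hard to achieve (Theorem 5). Thus $K(z)$ is optimal for boxes up to a power of $\ln z$, unless P = NP.
3. For positive exponents over a box and large $z$, a randomized algorithm achieves $\sqrt z\,e^{-0.449\sqrt L}$ (Theorem 3). Under the Unique Games Conjecture, $\sqrt z\,e^{-0.501\sqrt L}$ is NP-hard to achieve (Theorem 6).

By (2) and (3), unless NP ⊆ BPP, negative exponents make the box problem harder to approximate for large $z$, although they contribute only convex terms to $\ln\phi$.

The first algorithm combines the Lovász extension [10] with half-integral rounding in the manner of [7, 11, 12]. The second uses the biased Gaussian rounding of Charikar, Makarychev, and Makarychev [13]. The box lower bounds use the set-system idea of [14] and the long-code method of [15].

Section 2 constructs the relaxations, and Section 3 states and analyzes the algorithms. Section 4 gives the hard examples, and Section 5 concludes.

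## 2. Equivalent Problem and Its Relaxations

Taking logarithms turns (MP) into

$$
(\mathrm{P1})\qquad \Psi^*=\min_{x\in X}\Psi(x),\qquad \Psi(x)=\sum_j\gamma_j\ln t_j(x).
$$

Ratio $\alpha$ for (MP) means additive error $\ln\alpha$ for (P1).

Call the functions $x_i$ and $1-x_i$ *literals*. Each pairwise constraint has the form $\ell(x)\le\ell'(x)$ for two literals. For factor $j$, give the weight $a_{j\ell}=|c_{ji}|/\|c_j\|_1$ to $\ell=x_i$ if $c_{ji}>0$, and to $\ell=1-x_i$ if $c_{ji}<0$. All other weights are zero. For a constant factor, take any nonnegative weights of sum one. Then

$$
t_j(x)=l_j+(u_j-l_j)y_j(x),\qquad y_j(x)=\sum_\ell a_{j\ell}\,\ell(x),\qquad \sum_\ell a_{j\ell}=1.
$$

For $b\in X$ and $\theta\in(0,1)$, define

$$
T_j(b,\theta)=l_j+(u_j-l_j)\sum_\ell a_{j\ell}\,\mathbf 1[\ell(b)>\theta].
$$

This function is nonincreasing in $\theta$, and its integral over $\theta$ is $t_j(b)$. The first relaxation is

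$$
(\mathrm{P2})\qquad \min_{b\in X}\ \Psi^R(b)=\sum_{\gamma_j>0}\gamma_j\int_0^1\ln T_j(b,\theta)\,d\theta+\sum_{\gamma_j<0}\gamma_j\ln t_j(b).
$$

Jensen's inequality gives $\Psi^R\le\Psi$. The set function $I\mapsto\ln\bigl(l_j+(u_j-l_j)\sum_{\ell\in I}a_{j\ell}\bigr)$ is submodular, because the logarithm is concave and the weights are nonnegative. The integral in (P2) is its Lovász extension at the vector $(\ell(b))_\ell$, so it is convex in $b$ [10]. Hence (P2) is a convex program.

**Lemma 1.** *Let $0<l\le u$, and let $T:(0,1)\to[l,u]$ be a nonincreasing step function. Put*

$$
A=\ln\int_0^1T\,d\theta,\qquad B=\int_0^1\ln\frac{T(\theta)+T(1-\theta)}2\,d\theta,\qquad G=\int_0^1\ln T\,d\theta.
$$

*Then $A-B\le A+B-2G\le2\ln K(u/l)$.*

*Proof.* The first inequality says that $B\ge G$, which follows from the arithmetic-geometric mean inequality.

The second is trivial if $l=u$. Otherwise, rescale so that $l=1$, and write $u=z=e^L$. The quantity $A+B-2G$ is convex as a function of $\ln T$: both $A$ and $B$ are convex by Hölder's inequality, and $G$ is linear. Almost everywhere, $\ln T$ is a convex combination of the functions $L\mathbf 1_{(0,\tau)}$ with $0\le\tau\le1$. It therefore suffices to treat these functions, for which $A+B-2G$ equals

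$$
H(\tau)=\ln(1+(z-1)\tau)-\tau L+2\min\{\tau,1-\tau\}\ln K(z).
$$

The function $H$ is concave. With $w=(z-1)/(z+1)$, we have $L=\ln\frac{1+w}{1-w}$ and $2\ln K(z)=-\ln(1-w^2)$. The left and right derivatives of $H$ at $1/2$ are thus

$$
2(w-\ln(1+w))\ge0\qquad\text{and}\qquad 2(w+\ln(1-w))\le0.
$$

Hence $H\le H(1/2)=2\ln K(z)$. □

For $\theta\in(0,1)$ different from all the values $\ell(b)$, define the rounded point

$$
x_i^\theta=\tfrac12\bigl(\mathbf 1[b_i>\theta]+\mathbf 1[b_i>1-\theta]\bigr). \tag{1}
$$

There are at most $n+1$ distinct points of this form.

**Theorem 1.** *Let $X$ be a pairwise polytope and $b\in X$. Every $x^\theta$ lies in $X$, and*

$$
\frac12\Psi(b)+\frac12\int_0^1\Psi(x^\theta)\,d\theta\le\Psi^R(b)+\sum_j|\gamma_j|\ln K(z_j).
$$

*Proof.* For both kinds of literal, (1) gives

$$
\ell(x^\theta)=\tfrac12\bigl(\mathbf 1[\ell(b)>\theta]+\mathbf 1[\ell(b)>1-\theta]\bigr).
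$$

This is nondecreasing in $\ell(b)$, so all constraints $\ell\le\ell'$ are preserved. It also shows that $t_j(x^\theta)=\frac12(T_j(b,\theta)+T_j(b,1-\theta))$.

Apply Lemma 1 to $T_j(b,\cdot)$. Factor $j$ contributes $\gamma_j(A+B)/2$ to the left side. Its contribution to $\Psi^R(b)$ is $\gamma_jG$ if $\gamma_j>0$, and $\gamma_jA$ if $\gamma_j<0$. The difference is $|\gamma_j|(A+B-2G)/2$ in the first case and $|\gamma_j|(A-B)/2$ in the second. Both are at most $|\gamma_j|\ln K(z_j)$. □

**Remark.** The linear relaxation of [1] does lose a factor of order $z/\ln z$ on boxes. Let $z>e$ and $\theta=1/\lceil L\rceil$, and on $[0,1]^2$ take

$$
\phi(x)=\bigl[1+(z-1)(\theta(1-x_1)+(1-\theta)x_2)\bigr]^{1-\theta}\bigl[1+(z-1)x_1\bigr]^{\theta}.
$$

The secant objective is $L[\theta(1-\theta)+\theta^2x_1+(1-\theta)^2x_2]$, and its only minimizer is the origin. However, $\phi(0,0)/\phi(1,0)\ge\theta z^{1-2\theta}\ge\theta z/e^2$.

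The second relaxation is for $X=[0,1]^n$ and positive exponents. In this case $\Psi$ is concave, so it has a minimizer $x^*\in\{0,1\}^n$. Put

$$
h_j(x)=\min\{\ln z_j,\,-\ln y_j(x)\}.
$$

The number $t_j/u_j$ lies between $\max\{1/z_j,y_j\}$ and twice that value. Therefore

$$
\Psi(x)-\Psi^*\le\sum_j\gamma_j\bigl(h_j(x^*)-h_j(x)\bigr)+\ln2. \tag{2}
$$

Choose integers $m_j\ge0$ with $\ln z_j-2\le m_j\le\ln z_j$, and rationals $\lambda_s\in[e^{-s},2e^{-s}]$. Introduce unit vectors $v_0$, $v_\ell$, and $w_{js}$ for $1\le s\le m_j$, where complementary literals have opposite vectors. Write

$$
\beta_{js}=v_0\cdot w_{js},\qquad \eta_{js\ell}=\tfrac14(v_0+v_\ell)\cdot(v_0+w_{js}).
$$

The semidefinite relaxation is

$$
(\mathrm{P3})\qquad
\begin{aligned}
\max\quad&\sum_j\gamma_j\sum_{s=1}^{m_j}\frac{1+\beta_{js}}2\\
\text{s.t.}\quad&\eta_{js\ell}\ge0,\qquad \sum_\ell a_{j\ell}\eta_{js\ell}\le\lambda_s,\qquad \beta_{j1}\ge\dots\ge\beta_{jm_j}.
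\end{aligned}
$$

To compare it with (P1), take $v_\ell=(2\ell(x^*)-1)v_0$. Take $w_{js}=v_0$ if $y_j(x^*)\le e^{-s}$, and $w_{js}=-v_0$ otherwise. Then $\eta_{js\ell}=\ell(x^*)\mathbf 1[y_j(x^*)\le e^{-s}]$, and these vectors are feasible. Consequently,

$$
\operatorname{opt}(\mathrm{P3})\ge\sum_j\gamma_jh_j(x^*)-2. \tag{3}
$$

## 3. Algorithms, Guarantees, and Their Complexity

Let $\Phi$ be the standard normal distribution function. All constants in $O(\cdot)$ are absolute. From now on,

$$
m=\lceil L\rceil,\qquad \sigma=\sqrt{\frac{m}{2\Phi(-0.6)}}.
$$

Since $\Phi(-0.6)=0.27425\ldots$ and $\Phi'(0.6)=0.33322\ldots$, we have

$$
m\le\sigma^2\le2m,\qquad \sigma\Phi'(0.6)>0.4499\sqrt m. \tag{4}
$$

### 3.1. Algorithmic Statement

**Algorithm A** (pairwise polytope, real exponents, tolerance $\varepsilon\in(0,1)$).

*Step 1.* Find $b\in X$ that solves (P2) within $\varepsilon/2$.

*Step 2.* List $b$ and the distinct points (1).

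*Step 3.* Return a listed point whose value of $\Psi$ is within $\varepsilon/2$ of the smallest listed value.

**Algorithm B** (box, positive exponents).

*Step 1.* Find a feasible solution of (P3) whose value is within $1$ of the optimum.

*Step 2.* Draw a Gaussian vector $Z$ with mean $\sigma v_0$ and identity covariance. Set $\tilde x_i=1$ if $Z\cdot v_{x_i}>0$, and $\tilde x_i=0$ otherwise.

*Step 3.* Perform Step 2 independently $2(m+1)$ times, and return the best point found.

### 3.2. Guarantees of the Algorithms

The running times in the next two theorems are justified in Section 3.3.

**Theorem 2.** *For real exponents and a pairwise polytope, Algorithm A has ratio $e^\varepsilon\prod_jK(z_j)^{|\gamma_j|}\le e^\varepsilon K(z)$. Its running time is polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* We have $\Psi^R(b)\le\Psi^*+\varepsilon/2$. The smallest listed value is at most the average bounded in Theorem 1, and Step 3 loses at most $\varepsilon/2$. Finally, $K$ is increasing on $[1,\infty)$. □

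The analysis of Algorithm B rests on an inequality for monotone sequences.

**Lemma 2.** *If $m$ is sufficiently large and $1\ge\beta_1\ge\dots\ge\beta_m$, then*

$$
\frac12\sum_{s=1}^m\beta_s\le\sum_{s=1}^m\Phi\Bigl(\sigma\beta_s-\frac s\sigma\Bigr)-\sigma\Phi'(0.6)+O(1).
$$

*Proof.* For real $g$, let $N(g)$ count the indices $s\le m$ with $s\le\sigma^2\beta_s+\sigma g$. The function $N$ is nondecreasing. For standard normal $g$, the sum on the right equals $\mathbb EN(g)$.

The counted indices form an initial segment, so

$$
\beta_s<\tau(g):=\frac{N(g)+1-\sigma g}{\sigma^2}\qquad\text{for all }s>N(g).
$$

Fix $g>0.6$, and write $N_0=N(-1)$ and $\Delta=N(g)-N_0\ge0$. Split the sum at $N_0$ and $N(g)$. Since $\tau(-1)>0$,

$$
\begin{aligned}
\sum_s\beta_s&\le N_0+\Delta\tau(-1)+(m-N(g))\tau(g)\\
&\le m\tau(g)+N_0+(N_0+\Delta)\bigl(\tau(-1)-\tau(g)\bigr).
\end{aligned}
$$

Here $\tau(-1)-\tau(g)=(g+1)/\sigma-\Delta/\sigma^2$, and $\Delta$ times this number is at most $(g+1)^2/4$. Hence

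$$
\sum_s\beta_s\le m\tau(g)+N_0\Bigl(1+\frac{g+1}\sigma\Bigr)+\frac{(g+1)^2}4.
$$

Average over a standard normal $g$ conditioned on $g>0.6$. Using $m=2\sigma^2\Pr(g>0.6)$ and $\mathbb E[g\mathbf 1_{g>0.6}]=\Phi'(0.6)$, we obtain

$$
\frac12\sum_s\beta_s\le\mathbb E[N(g)\mathbf 1_{g>0.6}]-\sigma\Phi'(0.6)+N_0\Bigl(\frac12+O(1/\sigma)\Bigr)+O(1).
$$

On the other hand,

$$
\mathbb E[N(g)\mathbf 1_{g\le0.6}]\ge N_0\Pr(-1\le g\le0.6)\ge0.56N_0.
$$

For large $m$, this dominates the term containing $N_0$, which proves the lemma. □

**Theorem 3.** *Let $X=[0,1]^n$, let all exponents be positive, and let $z$ be sufficiently large. With probability at least $3/4$, Algorithm B achieves ratio $\sqrt z\,e^{-0.449\sqrt{\ln z}}$. Its running time is polynomial in the input size and $\ln z$.*

*Proof.* Consider one execution of Step 2, and fix $j$ and $s\le m_j$. Call a literal *good* if $\eta_{js\ell}\le1/m$. By the constraints of (P3), the other literals have total weight at most $2me^{-s}$.

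The Gaussian moment formula gives

$$
\mathbb E\,e^{\sigma Z\cdot(v_\ell+w_{js})}
=\exp\Bigl(\sigma^2v_0\cdot(v_\ell+w_{js})+\frac{\sigma^2}2\|v_\ell+w_{js}\|^2\Bigr)
=e^{4\sigma^2\eta_{js\ell}}.
$$

By (4), the random variable

$$
W=\sum_{\ell\text{ good}}a_{j\ell}\,e^{\sigma Z\cdot(v_\ell+w_{js})}
$$

has mean at most $e^8$. Thus $\Pr(W>e^8m)\le1/m$. Since $\ell(\tilde x)\le e^{\sigma Z\cdot v_\ell}$ for every literal,

$$
y_j(\tilde x)\le2me^{-s}+We^{-\sigma Z\cdot w_{js}}.
$$

The variable $Z\cdot w_{js}$ is normal with mean $\sigma\beta_{js}$ and variance one. With $D=2+e^8$, it follows that

$$
\Pr\bigl(y_j(\tilde x)\le Dme^{-s}\bigr)\ge\Phi\Bigl(\sigma\beta_{js}-\frac s\sigma\Bigr)-\frac1m.
$$

The event on the left occurs for at most $h_j(\tilde x)+\ln(Dm)$ indices $s\le m_j$. Summing over $s$ yields

$$
\mathbb Eh_j(\tilde x)\ge\sum_{s=1}^{m_j}\Phi\Bigl(\sigma\beta_{js}-\frac s\sigma\Bigr)-\ln m-O(1).
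$$

Extend the sequence by $\beta_{js}=-1$ for $m_j<s\le m$. This leaves $\sum_s(1+\beta_{js})/2$ unchanged. It increases the sum of the $\Phi$ terms by at most $m\Phi(-\sigma)\le1$. Lemma 2 and (4) now give

$$
\sum_{s=1}^{m_j}\frac{1+\beta_{js}}2-\mathbb Eh_j(\tilde x)\le\frac m2-0.4499\sqrt m+\ln m+O(1).
$$

Multiply by $\gamma_j$, sum over $j$, and use (2) and (3):

$$
\mathbb E\,\Psi(\tilde x)-\Psi^*\le\frac L2-0.4499\sqrt L+\ln L+O(1). \tag{5}
$$

The error $\Psi(\tilde x)-\Psi^*$ lies in $[0,m]$. By Markov's inequality, it is at most its mean plus one with probability at least $1/(m+1)$. Step 3 raises this probability to at least $1-e^{-2}$. For large $L$, the right side of (5) plus any fixed constant is below $L/2-0.449\sqrt L$. □

### 3.3. Computational Complexity of the Algorithms

Values and subgradients of $\Psi^R$ are obtained by sorting the $2n$ literal values and evaluating logarithms of rationals. The Lipschitz constant of $\Psi^R$ has polynomial bit length. The ellipsoid method [18], applied in the affine hull of $X$, therefore performs Step 1 of Algorithm A in polynomial time. The remaining steps evaluate at most $n+2$ points.

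Problem (P3) has a Gram matrix of order at most $1+n+pm$, with bounded entries. It also has a strictly feasible rational solution of polynomial size. To see this, take the Gram matrix of independent $\pm1$ random variables, with $v_0=1$, each $v_{x_i}$ uniform, and $\Pr(w_{js}=1)=4^{-s}$. The ellipsoid method again applies.

Each $Z\cdot v_{x_i}$ has density at most one, so performing Step 2 of Algorithm B with polynomially many bits changes its outcome with negligible probability. Step 3 needs the values of $\Psi$ only to constant accuracy.

## 4. Worst-Case Examples and Lower Bounds

In this section $z$ is fixed, and

$$
f(y)=\ln(1+(z-1)y).
$$

Each example has the form $\Psi=\sum_j\gamma_jf(y_j)$, where $y_j$ is affine with values in $[0,1]$ on the box. Thus all $z_j\le z$. The function $f$ is increasing and concave, with $f(0)=0$ and $f(1)=L$, and

$$
f(\kappa y)\ge f(y)+\ln\kappa\qquad(0<\kappa\le1). \tag{6}
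$$

**Example 1.** For a graph on $n$ vertices, let $X$ consist of the points $x\in[0,1]^n$ with $x_i+x_k\ge1$ on every edge. Put $\Psi(x)=\frac1n\sum_if(x_i)$.

**Theorem 4.** *Fix $z>1$ and $1\le\alpha<K(z)$. A polynomial-time algorithm of ratio $\alpha$ for pairwise polytopes and positive exponents yields a polynomial-time approximation of minimum vertex cover within a fixed factor below two.*

*Proof.* By the reduction of Nemhauser and Trotter [11], it suffices to treat graphs whose minimum cover has size $\tau\ge n/2$. In Example 1, $\Psi^*\le\tau L/n$. If $x$ is the returned point, then $I=\{i:x_i\ge1/2\}$ is a vertex cover, and

$$
|I|\,f(1/2)\le n\Psi(x)\le\tau L+n\ln\alpha\le\tau(L+2\ln\alpha).
$$

Since $f(1/2)=L/2+\ln K(z)$, the factor $(L+2\ln\alpha)/f(1/2)$ is below two. □

The other two examples start from *label cover*. An instance is a bipartite graph with sides $U,V$, a label set $[r]$, and a map $\pi_e:[r]\to[r]$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling. We use the following two statements.

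- **PCP theorem and parallel repetition** [19, 20]. There is an absolute constant $C_0$ such that, for each $\kappa\in(0,1/2]$ and some $r\le\kappa^{-C_0}$, distinguishing value $1$ from value at most $\kappa$ is NP-hard.
- **Unique Games Conjecture** [21]. For each $\kappa\in(0,1/2)$ there is an $r$ such that distinguishing value at least $1-\kappa$ from value at most $\kappa$ is NP-hard, even when all $\pi_e$ are bijections.

Random vertices are always the endpoints of a uniformly random edge. We write $\mathbb E_{e\mid v}$ for the average over the edges $e=(u,v)$ at $v$.

**Example 2.** Use a variable $x_{u,a}\in[0,1]$ for each $u\in U$ and $a\in[r]$. Let $B\subseteq[r]$ contain each label independently with probability $1/m$. Define

$$
y_u=\frac1r\sum_ax_{u,a},\qquad y_{v,B}=\mathbb E_{e\mid v}\,\frac1r\sum_{a:\,\pi_e(a)\in B}x_{u,a},
$$

$$
\Psi(x)=\tfrac12\,\mathbb E_{v,B}f(y_{v,B})-\tfrac12\,\mathbb E_uf(y_u).
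$$

The exponents are rational, and their absolute values sum to one. For fixed $r$, the instance has polynomial size.

**Theorem 5.** *There is an absolute constant $C$ such that, for every sufficiently large fixed $z$, achieving ratio $\sqrt z/(\ln z)^C$ over a box with real exponents is NP-hard.*

*Proof.* Apply Example 2 with $\kappa=m^{-3}$, so that $r\le m^{3C_0}$.

Suppose first that a labeling satisfies every edge, and let $x$ be its indicator vector on $U$. Then $y_u=1/r$, and $y_{v,B}=0$ unless $B$ contains the label of $v$. By (6),

$$
2\Psi^*\le L/m-(L-\ln r)\le1+\ln r-L. \tag{7}
$$

Suppose next that the value is at most $m^{-3}$, and take any $x$ in the box. Choose $a_u$ to maximize $x_{u,a}$, so that $x_{u,a_u}\ge y_u$. For given $v$ and $B$, put

$$
J_e=m\,\mathbf 1[\pi_e(a_u)\in B],\qquad M=\mathbb E_{e\mid v}J_e,\qquad M'=\max\{1,M\}.
$$

Then $y_{v,B}\ge\frac1{mr}\mathbb E_{e\mid v}[J_ey_u/M']$, and the weights $J_e/M'$ have mean at most one. By (6), concavity, and $f(0)=0$,

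$$
\begin{aligned}
f(y_{v,B})&\ge\frac1{M'}\mathbb E_{e\mid v}[J_ef(y_u)]-\ln(mr)\\
&\ge\mathbb E_{e\mid v}[J_ef(y_u)]-L(M-1)_+-\ln(mr).
\end{aligned} \tag{8}
$$

The second line uses $\mathbb E_{e\mid v}[J_ef(y_u)]\le LM$.

Let $q_{v,b}$ be the fraction of edges at $v$ with $\pi_e(a_u)=b$. Over the choice of $B$, each $J_e$ has mean one, and $M$ has mean one and variance at most $m\sum_bq_{v,b}^2\le m\max_bq_{v,b}$. Giving each $v$ its most frequent label shows that $\mathbb E_v\max_bq_{v,b}\le m^{-3}$. Hence $\mathbb E_{v,B}(M-1)_+\le1/m$ by the Cauchy–Schwarz inequality. Averaging (8) gives

$$
2\Psi(x)\ge-1-\ln(mr). \tag{9}
$$

The bounds on $\Psi^*$ in (7) and (9) differ by $L/2-1-\frac12\ln m-\ln r$. This exceeds $L/2-C\ln L$ for a suitable $C$ and all large $z$. An algorithm with the stated ratio would therefore distinguish the two cases. □

For positive exponents, put $\delta=1/(4\lceil\sqrt L\rceil)$. Draw $\omega,\xi\in\{0,1\}^r$ with independent coordinate pairs, where $(\omega_b,\xi_b)$ equals

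$$
(0,0),\quad(1,0),\quad(1,1)\qquad\text{with probabilities}\qquad \tfrac12-\delta,\quad\delta,\quad\tfrac12.
$$

Thus $\xi$ is uniform and $\xi\le\omega$. The correlation $\rho>0$ of $\omega_b$ and $\xi_b$ satisfies

$$
\nu:=1-\rho^2=\frac{4\delta}{1+2\delta}.
$$

For $F:\{0,1\}^r\to[0,1]$, let $\operatorname{Inf}^{\le d}_b(F)=\sum_{I\ni b,\,|I|\le d}\widehat F(I)^2$, with Fourier coefficients taken under the uniform measure. These influences are convex in $F$, each is at most one, and their sum over $b$ is at most $d$.

We use Mossel's theorem [22, Theorem 1.14 and Proposition 1.15] in the following form. For the above law of a coordinate pair and every $\varepsilon>0$, there are $d$ and $\tau>0$, independent of $r$, with this property. If $H,F:\{0,1\}^r\to[0,1]$ and $\operatorname{Inf}^{\le d}_b(F)\le\tau$ for all $b$, then

$$
\mathbb E[H(\omega)F(\xi)]\ge\Pr\bigl(g_1\le\Phi^{-1}(\mathbb EH(\omega)),\ g_2\ge\Phi^{-1}(1-\mathbb EF(\xi))\bigr)-\varepsilon, \tag{10}
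$$

where $g_1,g_2$ are standard normal with correlation $\rho$. Fix $d$ and $\tau$ for $\varepsilon=L^{-2}e^{-L}$.

**Lemma 3.** *Let $z$ be sufficiently large. Suppose that $F:\{0,1\}^r\to[0,1]$ has mean $1/2$ and $\operatorname{Inf}^{\le d}_b(F)\le\tau$ for all $b$. Then $y(\omega)=\mathbb E[F(\xi)\mid\omega]$ satisfies*

$$
\mathbb Ef(y(\omega))\ge L-\tfrac14\sqrt L-2\ln L-1.
$$

*Proof.* Put $\zeta_k=\sqrt{2\nu k}$, and fix a real $k\in[0,L]$. At a point $(a,b)$ with $a,b\ge0$, the density of $(-g_1,g_2)$ is at least $\frac1{2\pi}e^{-(a+b)^2/(2\nu)}$. The triangle

$$
a\ge\zeta_k,\qquad b\ge0,\qquad a+b\le\zeta_{k+1}
$$

has area $\nu(\sqrt{k+1}-\sqrt k)^2\ge\nu/(4(k+1))$. Since $\nu\sim L^{-1/2}$, for large $L$ we get

$$
\Pr(g_1\le-\zeta_k,\ g_2\ge0)\ge\frac{\nu e^{-k-1}}{8\pi(L+1)}\ge3L^{-2}e^{-k}. \tag{11}
$$

Let $H(\omega)=\mathbf 1[y(\omega)\le L^{-2}e^{-k}]$. Then $\mathbb E[H(\omega)F(\xi)]\le L^{-2}e^{-k}$. If $\mathbb EH>\Phi(-\zeta_k)$, then (10) and (11) would make this expectation at least $2L^{-2}e^{-k}$. Hence

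$$
\Pr(y\le L^{-2}e^{-k})\le\Phi(-\zeta_k).
$$

Because $L-f(y)\le\min\{L,-\ln y\}$, integration gives

$$
L-\mathbb Ef(y)\le2\ln L+\int_0^\infty\Phi(-\sqrt{2\nu k})\,dk=2\ln L+\frac1{4\nu}.
$$

Finally, $1/(4\nu)=1/(16\delta)+1/8\le\sqrt L/4+1$. □

**Example 3.** Start from label cover with bijective maps. For each $u\in U$ and each complementary pair $\xi,\mathbf 1-\xi\in\{0,1\}^r$, introduce one variable in $[0,1]$. Denote its two literals by $x_u(\xi)$ and $x_u(\mathbf 1-\xi)$. With $(\xi\circ\pi)_a=\xi_{\pi(a)}$, define

$$
F_v(\xi)=\mathbb E_{e\mid v}\,x_u(\xi\circ\pi_e),\qquad y_{v,\omega}=\mathbb E[F_v(\xi)\mid\omega],\qquad \Psi(x)=\mathbb E_{v,\omega}f(y_{v,\omega}).
$$

The feasible set is a box, and the exponents are positive rationals of sum one. For fixed $r$, the instance has polynomial size.

**Theorem 6.** *Assume the Unique Games Conjecture. For every sufficiently large fixed $z$, achieving ratio $\sqrt z\,e^{-0.501\sqrt{\ln z}}$ over a box with positive exponents is NP-hard.*

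*Proof.* Apply Example 3 with $\kappa=\min\{1/z,\ \tau^2/(4dL)\}$.

Suppose that labels $a_u,b_v$ satisfy at least a fraction $1-\kappa$ of the edges. Set $x_u(\xi)=\xi_{a_u}$. If $\omega_{b_v}=0$, then $\xi_{b_v}=0$, so $y_{v,\omega}$ is at most the fraction of unsatisfied edges at $v$. Using $f(y)\le zy$ in this case and $f\le L$ otherwise, we obtain

$$
\Psi^*\le(\tfrac12+\delta)L+z\kappa\le\tfrac12L+\tfrac14\sqrt L+1. \tag{12}
$$

Now suppose that the value is at most $\kappa$, and take any $x$ in the box. Each $F_v$ has mean $1/2$, since $F_v(\mathbf 1-\xi)=1-F_v(\xi)$. Call $v$ *marked* if $\operatorname{Inf}^{\le d}_b(F_v)>\tau$ for some $b$, and give it one such label $b_v$.

By convexity, at least a fraction $\tau/2$ of the edges at a marked vertex satisfy

$$
\operatorname{Inf}^{\le d}_{\pi_e^{-1}(b_v)}(x_u)\ge\tau/2.
$$

Each $u$ has at most $2d/\tau$ labels of influence at least $\tau/2$. Label $u$ uniformly from this list, or arbitrarily if the list is empty. The expected satisfied fraction is at least $\Pr(v\text{ marked})\,\tau^2/(4d)$. It cannot exceed $\kappa$, so $\Pr(v\text{ marked})\le1/L$.

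Apply Lemma 3 at the unmarked vertices and $f\ge0$ at the marked ones. This gives

$$
\Psi(x)\ge L-\tfrac14\sqrt L-2\ln L-2. \tag{13}
$$

The bounds (12) and (13) differ by $\frac12L-\frac12\sqrt L-2\ln L-3$. For large $L$, this exceeds $\frac12L-0.501\sqrt L$. □

## 5. Conclusion

Over a box, the ratio of order $z/\ln z$ given by the relaxation of [1] can be reduced in polynomial time to essentially $(1+z)/(2\sqrt z)$. Unless P = NP, at most a power of $\ln z$ remains to be gained for real exponents and large $z$. With pairwise constraints, no constant improvement is possible without breaking the factor two for vertex cover. For positive exponents over a box, a further factor $e^{\Theta(\sqrt{\ln z})}$ can be gained, and gaining more is NP-hard under the Unique Games Conjecture.

The last gain is asymptotic, and we have not determined its constant between $0.449$ and $1/2$. We have also not determined the exact power of $\ln z$ for real exponents. Our algorithms do not cover general polytopes.
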